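# Quantitative Judgment Aggregation with Few Races

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative judgment aggregation rates contestants by fitting their pairwise margins under an $\ell_p$-loss. For $0<p<1$ this is known to be NP-hard, but the hard instances consist of many two-person contests. We ask what happens when the margins come from a few large races.

For a fixed number $k$ of equally weighted races in which everyone participates, we determine the complexity for every rational $p\ge 0$. The problem is strongly NP-hard if $k\ge3$ and $0<p<1$. In all other cases it is solvable in polynomial time (to any desired precision when $p>1$). This includes $p=0$, which counts mismatched margins and is NP-hard for general inputs. For $0<p<1$, we also give a randomized approximation scheme that, at fixed accuracy, runs in time nearly linear in the size of the results table. It applies to a fixed number of races with arbitrary participation, and to any number of races with full participation.

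## 1 Introduction

In the theory of *voting*, the hardness of a rule is usually proved first with many voters. One then asks how many voters are really needed. For the Kemeny rule, hardness with four voters dates from 2001 [5], and the case of three was settled only recently [11, 12].

Zhang, Cheng, and Conitzer [15] proposed evaluating contestants by *quantitative judgment aggregation* (QJA), building on work on societal tradeoffs [3]. Here a race plays the role of a voter. It reports a margin for every pair of its participants, and the rule chooses ratings that minimize the $\ell_p$-loss on these margins. They showed that the problem is tractable for $p\ge1$ and NP-hard for $0<p<1$. The latter range is the one that gives outliers the least influence.

Their reduction chooses each margin separately, which in effect takes a separate race for each. Their motivating data look different: a handful of marathons, or a competition in which every solver runs on every instance. A race with $n$ participants produces $\binom n2$ margins from only $n$ numbers, and these margins are perfectly consistent with one another. This raises a question: *how many races does it take to make QJA hard?*

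We prove three results, all for equally weighted races.

- **Three races suffice.** For every rational $0<p<1$, QJA is NP-hard with three races, full participation, and polynomially bounded integer results (Theorem 3). With two such races it is trivial.
- **The hardness disappears at $p=0$.** For every fixed number of races with full participation, the number of mismatched margins can be minimized exactly in polynomial time (Theorem 2). So with three races, the problem is easy at $p=0$, hard between $0$ and $1$, and easy again from $1$ on.
- **Near-optimal ratings are easy to find.** For $0<p<1$ and fixed $\varepsilon$, a randomized algorithm finds a $(1+\varepsilon)$-approximation in nearly linear time, provided the number of distinct participant sets is bounded (Theorem 1). It never lists the pairwise margins.

### 1.1 Motivating Examples

**Example 1.** Alice beats Bob by 4 minutes in one race and by 12 in another. With $p=2$, QJA reports a gap of 8. With $p=1/2$, this compromise has loss $4$, whereas reporting either 4 or 12 has loss $\sqrt8$. A concave loss prefers to side with one race.

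**Example 2.** With three races, the rule may side with none of them, as Figure 1 shows.

| Contestant \ Race | Berlin | London | Tokyo |
|---|---|---|---|
| Alice | 3:40 | 3:30 | 3:30 |
| Bob | 3:30 | 3:40 | 3:30 |
| Charlie | 3:30 | 3:30 | 3:40 |

Figure 1: Every pair has margins $-10,0,10$. For $0<p<1$ the best fit to these is $0$, so QJA rates all three runners equally. Relative to these ratings, each race breaks into two packs.

Our hardness proof repeats this kind of breaking at finer and finer scales, until three races behave like many.

### 1.2 Additional Related Work

**QJA.** The closest results are those of [15] and its successor by Xu et al. [14], which solves the case $p\ge1$ in time almost linear in the number of margins. For $p<1$, both prove hardness for unrestricted margins and give no approximation algorithm. We reuse their Max-Cut edge gadget. The new difficulty is to realize it inside three complete races.

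**Rank aggregation.** Theorems 1 and 3 are quantitative counterparts of the approximation scheme [10] and the three-voter hardness [11, 12] for the Kemeny rule. Our proofs do not use those results.

**Dense optimization.** Guessing the solution on a sample is a classical technique [1, 6, 8]. Fixing the clear-cut variables and recursing on the rest is used in the approximation schemes of [7, 9]. We borrow both ideas. In our setting, a concavity property makes the second one yield an exact algorithm.

**Low-rank approximation.** Ban et al. [2] give approximation schemes for entrywise $\ell_p$ low-rank approximation. An entrywise fit with one difficulty parameter per race is related to QJA, but the direct comparison of the two objectives loses a factor of 2.

## 2 Quantitative Judgment Aggregation on Race Tables

**Definition 1.** A *table* consists of a set $V$ of $n$ contestants and $k$ races. Race $j$ has a *field* $R_j\subseteq V$ of size $n_j\ge2$ and a rational result $t_{ja}$ for each $a\in R_j$. QJA with $\ell_p$-loss asks for $x\in\mathbb R^V$ minimizing
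$$F(x)=\sum_{j=1}^k\ \sum_{\{a,b\}\subseteq R_j}\big|x_a-x_b-(t_{ja}-t_{jb})\big|^p .$$
For $p=0$, a term is $0$ if its argument vanishes and $1$ otherwise.

We write $\mathrm{OPT}=\min F$, and $N=\sum_j n_j$ for the size of the table. The table is *complete* if every $R_j=V$. We call $x_a-t_{ja}$ the *residual* of $a$ in race $j$. For $p\le 1$ we will often use the triangle inequality $|u+v|^p\le|u|^p+|v|^p$.

**Proposition 1.** *For $0\le p\le1$ and a complete table with at most two races, $x_a=t_{1a}$ is optimal.*

All proofs are in Appendix A.

### 2.1 Decomposing the Loss by Scale

Fix $0<p<1$. For $0\le b\le\infty$, define
$$H_b(u)=p(1-p)\int_b^\infty\min(|u|,\theta)\,\theta^{p-2}\,d\theta .$$
Then $H_0(u)=|u|^p$ and $H_\infty=0$. The next lemma is a standard form of the fact that $|u-v|^p$ has negative type [13].

**Lemma 1.** *For $b<B$, the function $(u,v)\mapsto H_b(u-v)-H_B(u-v)$ is an integral, with nonnegative weights, of functions $(\mathbf 1_J(u)-\mathbf 1_J(v))^2$, where $J$ is an interval.*

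## 3 Computational Aspects of Aggregating Few Races

### 3.1 An Approximation Scheme When $0<p<1$

Let $d$ be the number of distinct fields. Always $d\le k$, and $d=1$ for a complete table. In this subsection, arithmetic operations and powers take unit time.

**Theorem 1.** *Fix $0<p<1$. Given a table with $d$ distinct fields and $\varepsilon\in(0,1]$, a randomized algorithm finds $x$ with $F(x)\le(1+\varepsilon)\mathrm{OPT}$, with probability at least $1-1/N$, in time*
$$2^{O_p((d/\varepsilon)\log(2d/\varepsilon))}\,N\log N .$$

The algorithm compares everyone with a few *pacers*. For each field, draw $s$ members independently and uniformly. Pacer $i$ is a copy of the drawn contestant $b(i)$, with her own rating $z_i$. Let $\mu_j$ be the empirical distribution of the residuals in race $j$. Let $\nu_j$ be that of $z_i-t_{j,b(i)}$ over the pacers of its field. Write $\mathcal E(\mu,\nu)=\iint|u-v|^p\,d\mu(u)\,d\nu(v)$, and set
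$$P(x,z)=\sum_j n_j^2\,\mathcal E(\mu_j,\nu_j),\qquad Q(z)=\tfrac12\sum_j n_j^2\,\mathcal E(\nu_j,\nu_j).$$

**Lemma 2.** *For every sample and all $x,z$, we have $F(x)\le P(x,z)-Q(z)$. If $x$ is fixed in advance and $z_i=x_{b(i)}$, then $\mathbb E P=2F(x)$ and $\mathbb E Q=(1-1/s)F(x)$.*

So $P-Q$ is an upper bound on the loss that is nearly tight at the optimum. Once $z$ has been guessed, it can be minimized one contestant at a time.

### 3.2 An Exact Algorithm When $p=0$

With unrestricted margins, the case $p=0$ is NP-hard. Pinning three terminals at distinct ratings and giving each edge of a graph the margin $0$ yields three-terminal cut [4]. A fixed number of complete races is different.

**Theorem 2.** *For complete tables with $k\ge2$ races, QJA with $\ell_0$-loss can be solved exactly and deterministically with $n^{O(k^8\log k)}$ arithmetic operations. For fixed $k$, this is polynomial time.*

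The reason is that few contestants can be nearly indifferent about their ratings at an optimum. If many were, they would gain by moving together. A coarse estimate of the optimum therefore determines half of the remaining ratings exactly.

### 3.3 NP-hardness with Three Races

**Theorem 3.** *Fix a rational $0<p<1$ and an integer $k\ge3$. It is NP-hard to estimate $\mathrm{OPT}$ within additive error $(2-2^p)/10$ on complete tables with $k$ races and integer results bounded by a polynomial in $n$. In particular, finding optimal ratings is strongly NP-hard, and there is no FPTAS unless $\mathrm P=\mathrm{NP}$.*

When two residuals are very far apart, their term in $F$ barely responds to small changes in $x$. So a race whose residuals form distant packs acts locally like many separate races. The obstacle is that the rule can merge all of these packs by copying that race. Our main lemma constructs a table in which all three races have many packs and no merging pays off.

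**Lemma 3.** *Fix $0<p<1$. There is an integer $M$ with the following property. For every power of two $q\ge2$, we can construct in time $\mathrm{poly}(q)$ a complete three-race table $t^0$ on $V=[3q/2]\times[q]\times[q]$, with integer results bounded by $\mathrm{poly}(q)$, such that $t^0_{ja}=t^0_{jb}$ if and only if $a_j=b_j$. Its loss $F^0$ satisfies, for all $x$,*
$$F^0(x)-F^0(0)\ \ge\ (1-p)\sum_{j=1}^3\ \sum_{\{a,b\}:\,a_j=b_j}\min\big(|x_a-x_b|,M^{-1/2}\big)^p .$$

We split the packs of one race at a time, at geometrically decreasing scales, and the other two races must outvote any attempt to undo the split. Roughly, the voting weight of a race is the fraction of pairs that still share a pack. Repeated halving stalls at the third step, because $\frac12+\frac12$ only ties with $1$. One uneven split, into $\frac23$ and $\frac13$, replaces this by $\frac59+\frac12>1$. After that, the process can continue indefinitely.

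Together with the algorithms for $p\ge1$ in [14, 15], we obtain a complete classification.

**Corollary 1.** *Fix $k\ge 1$ and a rational $p\ge0$. On complete tables with $k$ races, QJA is strongly NP-hard if $k\ge3$ and $0<p<1$. Otherwise it is solvable in polynomial time (to any desired precision when $p>1$).*

## Broader Impact

An organizer who promises a leaderboard that is exactly optimal for some $0<p<1$ may be unable to compute it, even for a three-race series. A nearly optimal loss is attainable, but it does not guarantee nearly the same ranking, so the algorithm and its random seed should be published with the rule. Our results are theoretical. The constants are large, and we have run no experiments.

## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.

[2] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

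[3] V. Conitzer, R. Freeman, M. Brill, and Y. Li. Rules for choosing societal tradeoffs. *AAAI*, 2016.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 1994.

[5] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.

[6] W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. *FOCS*, 1998.

[7] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.

[8] P. Indyk. A sublinear time approximation scheme for clustering in metric spaces. *FOCS*, 1999.

[9] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

[10] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *STOC*, 2007.

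[11] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[12] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 1938.

[14] Y. E. Xu, H. Zhang, Y. Cheng, and V. Conitzer. Aggregating quantitative relative judgments: From social choice to ranking prediction. *NeurIPS*, 2024. arXiv:2410.05550.

[15] H. Zhang, Y. Cheng, and V. Conitzer. Quantitative judgment aggregation for evaluating contestants. Manuscript.

## A Omitted Proofs

*Proof of Proposition 1.* With one race, the loss is zero. With two, a pair with margins $y_1,y_2$ contributes at least $|y_1-y_2|^p$ by the triangle inequality. Copying race 1 attains this bound for every pair. □

*Proof of Lemma 1.* Substitute the identity
$$\min(|u-v|,\theta)=\tfrac12\int_{\mathbb R}\big(\mathbf 1_{[y,y+\theta)}(u)-\mathbf 1_{[y,y+\theta)}(v)\big)^2dy$$
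into the definition of $H_b-H_B$. □

### A.1 The Approximation Scheme

*Proof of Lemma 2.* Consider $2\mathcal E(\mu,\nu)-\mathcal E(\mu,\mu)-\mathcal E(\nu,\nu)$. If the kernel $|u-v|^p$ is replaced by $(\mathbf 1_J(u)-\mathbf 1_J(v))^2$, this expression equals $2(\mu(J)-\nu(J))^2$. By Lemma 1, it is therefore nonnegative. Since $F(x)=\frac12\sum_jn_j^2\mathcal E(\mu_j,\mu_j)$, the first claim follows.

For the second, $\nu_j$ is the empirical distribution of $s$ independent draws from $\mu_j$. Hence $\mathbb E\,\mathcal E(\mu_j,\nu_j)=\mathcal E(\mu_j,\mu_j)$ and $\mathbb E\,\mathcal E(\nu_j,\nu_j)=(1-1/s)\mathcal E(\mu_j,\mu_j)$. □

*Proof of Theorem 1.* We may assume that the graph of pairwise margins is connected. Otherwise we treat its at most $d$ components separately. Let $\eta=\varepsilon/100$ and $s=\lceil1/\eta\rceil$, and let $x^*$ be optimal. We maintain ratings $x^0$ and a number $\Phi\ge F(x^0)$.

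**Initialization.** By breadth-first search on the table, choose $x^0$ to fit a spanning tree of margins exactly. Summing along tree paths gives $|(x^0_a-x^0_b)-(x^*_a-x^*_b)|^p\le\mathrm{OPT}$ for all $a,b$. Thus $F(x^0)\le N^2\mathrm{OPT}$. Set $\Phi=\sum_jn_j^2D_j^p$, where $D_j$ is the range of the residuals in race $j$. Then $F(x^0)\le\Phi\le N^4\mathrm{OPT}$. If $\Phi=0$, stop.

We now describe a round that, with probability at least $1/4$, finds $x,z$ with
$$P(x,z)-Q(z)\le\mathrm{OPT}+17\eta\Phi. \tag{1}$$

**Field offsets.** For a field $c$ shared by $k_c$ races, put $\omega_c=k_c|c|$. Let $\delta=x^*-x^0$. By the triangle inequality, $\sum_ck_c\sum_{\{a,b\}\subseteq c}|\delta_a-\delta_b|^p\le2\Phi$. Averaging over the choices $o_c\in\{\delta_b:b\in c\}$ shows that there are offsets $o_c$ with
$$\sum_c\omega_c\sum_{a\in c}|\delta_a-o_c|^p\le4\Phi. \tag{2}$$
Shift $x^*$ so that the first field has offset $0$.

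Let $c(a)$ be a field containing $a$ with the largest $\omega_c$. For a vector $u$ indexed by fields, define
$$\Gamma(u)=\sum_c\omega_c\sum_{a\in c}|u_c-u_{c(a)}|^p=\sum_{\{c,c'\}}W_{cc'}|u_c-u_{c'}|^p .$$
The weights $W$ can be computed from the table, and they form a connected graph. Applying the triangle inequality through $\delta_a$, and using $\omega_c\le\omega_{c(a)}$ and (2), we get $\Gamma(o)\le4\Phi+4d\Phi\le8d\Phi$.

Take a maximum-weight spanning tree of $W$. On each tree edge, $|o_c-o_{c'}|\le(8d\Phi/W_{cc'})^{1/p}$. Enumerate values for $o_c-o_{c'}$ in this range on a grid of spacing $(\eta\Phi/(d^3W_{cc'}))^{1/p}$. Every edge weighs at most as much as each edge of its tree path. So one of the enumerated offset vectors is $o+u$ with $\Gamma(u)\le\eta\Phi$.

**Pacers.** Draw fresh pacers. Let $z^*_i=x^*_{b(i)}$, $P^*=P(x^*,z^*)$, and $Q^*=Q(z^*)$. For a pacer $i$ of field $c$, let $e_i=\delta_{b(i)}-o_c$. By Lemma 2, (2), and Markov's inequality, each of the following fails with probability at most $1/4$:
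$$P^*-Q^*\le(1+4\eta)\mathrm{OPT},\qquad P^*\le8\,\mathrm{OPT},\qquad\sum_c\frac{\omega_c|c|}{s}\sum_{i\text{ of }c}|e_i|^p\le16\Phi .$$
For the first, Markov's inequality is applied to the nonnegative variable $P^*-Q^*-\mathrm{OPT}$. Assume that all three hold.

Enumerate each $e_i$ on a grid of radius $(16s\Phi/(\omega_c|c|))^{1/p}$ and spacing $(\eta\Phi/(d\omega_c|c|))^{1/p}$. For each combination of guesses, let $z_i$ be $x^0_{b(i)}$ plus the guesses for $o_c$ and $e_i$. There are $(ds/\eta)^{O_p(ds)}$ combinations. One of them has $z_i=z_i^*+u_c+\xi_i$ with $\omega_c|c|\,|\xi_i|^p\le\eta\Phi/d$ for all $i$. For this $z$, and for $\hat x_a=x^*_a+u_{c(a)}$, the triangle inequality gives
$$P(\hat x,z)\le P^*+\Gamma(u)+\eta\Phi\le P^*+2\eta\Phi,\qquad Q(z)\ge Q^*-\eta\Phi. \tag{3}$$

**Responses.** For each $z$, we minimize $P(\cdot,z)$ within a factor $1+\eta$. This splits into one problem per contestant, of the form $\min_yh(y)$ with $h(y)=\sum_iw_i|y-y_i|^p$. These problems have $Ns$ terms in total.

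Let $w=\sum_iw_i$, let $\bar y$ be a weighted median, and let $y^*$ be a minimizer. Then $h(y^*)\ge\frac w2|y^*-\bar y|^p$, and so $h(\bar y)\le3h(y^*)$. If $h(\bar y)=0$, take $\bar y$. Otherwise, search a grid around $\bar y$ of radius $(2h(\bar y)/w)^{1/p}$ and spacing $(\eta h(\bar y)/(3w))^{1/p}$. It has $O_p(\eta^{-1/p})$ points, and one of them has value at most $(1+\eta)h(y^*)$.

For the $z$ in (3), the resulting $x$ satisfies
$$P(x,z)-Q(z)\le(1+\eta)(P^*+2\eta\Phi)-Q^*+\eta\Phi\le\mathrm{OPT}+17\eta\Phi ,$$
which is (1).

**Iteration.** After each round, take the pair $(x,z)$ with the smallest $P-Q$. If this value is below $\Phi$, replace $(x^0,\Phi)$ by $(x,P-Q)$. By Lemma 2, $\Phi\ge F(x^0)$ still holds. After $r$ successful rounds,
$$\Phi\le\Big(\frac1{1-17\eta}+(17\eta)^rN^4\Big)\mathrm{OPT}.$$
This is at most $(1+\varepsilon)\mathrm{OPT}$ for some $r=O(\log N)$. By a Chernoff bound, $O(\log N)$ rounds contain $r$ successes with probability at least $1-N^{-2}$, which also allows a union bound over components. Multiplying the number of rounds, the number of guesses, and the cost of the responses gives the stated time. □

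### A.2 The Case $p=0$

*Proof of Theorem 2.* A *slot* is a pair $(j,\rho)$ of a race and a real number. A contestant $a$ rated $x_a$ *occupies* the $k$ slots $(j,x_a-t_{ja})$. For each slot $\sigma$, exactly one rating $x_a^\sigma$ makes her occupy $\sigma$. The *load* of a slot is its number of occupants. A margin is matched exactly when its two contestants share a slot of that race. So minimizing $F$ means maximizing the sum of squared loads.

Fix an optimum $x^*$ with load vector $y^*$. The *score* of a rating for $a$ is the sum of $y^*$ over the slots she would occupy at that rating. For a slot $\sigma$ that she does not occupy, let $\mathrm{gap}_a(\sigma)$ be the score of $x_a^*$ minus the score of $x_a^\sigma$.

**Few gaps are small.** Let $Z$ be any set of contestants not occupying $\sigma$, and move each $a\in Z$ to $x_a^\sigma$. The loads change by a vector $v$ with $v(\sigma)=|Z|$. Optimality gives $2\langle y^*,v\rangle+\|v\|^2\le0$, and hence
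$$2\sum_{a\in Z}\mathrm{gap}_a(\sigma)\ge|Z|^2. \tag{4}$$
Taking $|Z|=1$ shows that $x_a^*$ is the unique rating of maximum score for $a$.

**Short lists.** Copying one race shows that $\sum_\sigma y^*(\sigma)^2\ge n^2$. The loads sum to $kn$, so some load is at least $n/k$. Every $x_a^*$ therefore has score at least $n/k$, and every contestant occupies a slot of load at least $n/k^2$. Assign her to one such slot, and let $\mathcal S$ be the set of slots used. Then $|\mathcal S|\le k^3$.

Link two slots of $\mathcal S$ if a contestant assigned to one shares some slot with a contestant assigned to the other. This graph is connected. Otherwise, shifting the ratings of one component would match a new margin and lose none.

If $(j,\rho)$ and $(j',\rho')$ are linked by contestants $a,b$ in race $i$, then $\rho-\rho'=t_{ia}-t_{ja}-t_{ib}+t_{j'b}$. By enumerating spanning trees with these labels, we list $(kn)^{O(k^3)}$ sets, one of which is $\mathcal S$ up to a common shift. We run the following procedure for each set. For the right one, each $x_a^*$ lies in the list $\{x_a^\sigma:\sigma\in\mathcal S\}$.

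**Halving.** Suppose that the ratings outside a nonempty set $U$ have been fixed correctly. Initially $U=V$. Put $\Delta=|U|/(8k^4)$. Call a slot *popular* if more than $\Delta$ members of $U$ could occupy it using a listed rating. Each contestant can reach at most $k^4$ slots, so at most $8k^8$ slots are popular.

For each popular slot, guess how many members of $U$ occupy it under $x^*$, rounded down to a multiple of $\Delta$. For all other slots, use $0$. Add the known loads from $V\setminus U$. There are at most $(8k^4+1)^{8k^8}$ guesses. Under the correct one, every load is underestimated by an amount in $[0,\Delta]$, and every score by an amount in $[0,k\Delta]$.

Fix the rating of $a\in U$ if one listed rating beats all the others by more than $k\Delta$ in estimated score. Under the correct guess, that rating has the highest true score in the list, so it is $x_a^*$. A contestant who remains unfixed has $\mathrm{gap}_a(\sigma)\le2k\Delta$ for some $\sigma\in\mathcal S$ that she does not occupy. By (4), each $\sigma$ accounts for at most $4k\Delta$ such contestants. So at most $4k^4\Delta=|U|/2$ remain.

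Recurse on every guess that leaves at most $|U|/2$ contestants unfixed. The search has depth at most $1+\log_2n$ and branching factor $2^{O(k^8\log k)}$. One of its leaves is $x^*$. Return the best full rating vector found. □

### A.3 Hardness

Fix $0<p<1$. We first construct the table of Lemma 3.

Let $q=2^{h+1}$. Each race $j$ carries a partition of $V$ into *packs* that depends only on coordinate $j$. The *mass* of a pack is its size divided by $n$. Initially each race has one pack. We perform $L=4+3h$ steps.

1. Split race 1 into packs of mass $2/3$ and $1/3$.
2. Halve race 2.
3. Halve race 3.
4. Halve the larger pack of race 1.

Then repeat the following three steps $h$ times: halve all packs of race 2, then all packs of race 3, then all packs of race 1. At the end, $a$ and $b$ share a pack of race $j$ exactly when $a_j=b_j$.

For $f:V\to\mathbb R$, let $\mathrm{Sep}_l(f)$ be the sum of $(f(a)-f(b))^2/n^2$ over the unordered pairs separated in step $l$. Let $\mathrm{Tied}_l(f)$ be the same sum over all three races and all pairs that share a pack of that race after step $l$.

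**Lemma 4.** *With $\kappa=1/42$, we have $(1+\kappa)\,\mathrm{Sep}_l(f)\le\mathrm{Tied}_l(f)$ for all $l$ and $f$.*

*Proof.* Expectations and norms refer to the uniform distribution on $V$. We may assume $\mathbb Ef=0$. The pairs inside a pack $C$ of mass $m$ contribute $m^2\operatorname{Var}(f\mid C)$. So race $i$ contributes
$$T_i(f)=\mathbb E\big[m_i\,(f-\Pi_if)^2\big],$$
where $m_i(a)$ is the mass of the pack of $a$, and $\Pi_i$ averages over packs. In step 1, $\mathrm{Sep}_1\le\|f\|^2$ and $\mathrm{Tied}_1\ge2\|f\|^2$, which suffices.

Every later step halves packs of a common mass $w$ in some race $j$. Hence $\mathrm{Sep}_l\le w\|f\|^2$, and it suffices to show that
$$\mathrm{Tied}_l-\mathrm{Sep}_l\ge\kappa w\|f\|^2. \tag{5}$$
Suppose that $f$ has means $e',e''$ and variances $v',v''$ on the two halves of a pack. This pack contributes
$$\tfrac{w^2}4(v'+v'')-\tfrac{w^2}4\big(v'+v''+(e'-e'')^2\big)=-\tfrac{w^2}4(e'-e'')^2$$
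to the left side of (5). Let $g=\Pi_j^{\rm new}f-\Pi_j^{\rm old}f$, and let $i,i'$ be the other two races. Summing over packs gives
$$\mathrm{Tied}_l-\mathrm{Sep}_l\ge T_i(f)+T_{i'}(f)-w\|g\|^2. \tag{6}$$

Let $\alpha,\beta$ be the smallest pack masses in races $i,i'$. The functions $\Pi_if$, $\Pi_{i'}f$, and $g$ have mean zero and depend on different coordinates, so they are orthogonal projections of $f$ onto mutually orthogonal subspaces. The right side of (6) is thus at least
$$(\alpha+\beta)\|f\|^2-\alpha\|\Pi_if\|^2-\beta\|\Pi_{i'}f\|^2-w\|g\|^2\ \ge\ \big(\alpha+\beta-\max(\alpha,\beta,w)\big)\|f\|^2 .$$
The values are listed below. Those for the repeated steps are given up to a common power of two.

| Step | $w$ | $\alpha,\beta$ | $\alpha+\beta-\max(\alpha,\beta,w)$ |
|---|---|---|---|
| 2 | $1$ | $1/3,\ 1$ | $1/3$ |
| 4 | $2/3$ | $1/2,\ 1/2$ | $1/3$ |
| repeated, race 2 | $1/2$ | $1/3,\ 1/2$ | $1/3$ |
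| repeated, race 3 | $1/2$ | $1/3,\ 1/4$ | $1/12$ |
| repeated, race 1 | $1/3$ | $1/4,\ 1/4$ | $1/6$ |

The last column is always at least $w/6$. This proves (5) for all steps except step 3.

For step 3, let $\chi=\pm1$ indicate the two halves of race 3. Fix an involution of the third coordinate that exchanges them, and write $f=f_{\rm e}+f_{\rm o}$ for the even and odd parts. The forms $T_1,T_2$ are invariant under the involution, so they have no cross terms between these parts. The orthogonality argument above gives $T_1(f_{\rm e})+T_2(f_{\rm e})\ge\frac13\|f_{\rm e}\|^2$.

Since $\Pi_1f_{\rm o}=\Pi_2f_{\rm o}=0$, we have
$$Y:=T_1(f_{\rm o})+T_2(f_{\rm o})=\mathbb E\big[(m_1+\tfrac12)f_{\rm o}^2\big]\ge\tfrac56\|f_{\rm o}\|^2 .$$
By Cauchy–Schwarz,
$$\|g\|^2=(\mathbb E\chi f_{\rm o})^2\le Y\cdot\mathbb E\frac1{m_1+1/2}=Y\Big(\frac23\cdot\frac67+\frac13\cdot\frac65\Big)=\frac{34}{35}Y .$$
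So the right side of (6) is at least $\frac13\|f_{\rm e}\|^2+\frac1{42}\|f_{\rm o}\|^2$, which proves (5). □

The next inequality lets us treat each scale separately.

**Lemma 5.** *There is $\rho>1$, depending only on $p$, such that whenever $0<b\le|y|/\rho$ and $\rho|y|\le B\le\infty$, every real $\xi$ satisfies*
$$|\xi-y|^p-|y|^p\ \ge\ H_B(\xi)-(1+\kappa)\big(H_b(\xi)-H_B(\xi)\big).$$

*Proof.* By scaling, assume $|y|=1$. Put $u=|\xi|$. The left side is at least $|u-1|^p-1$. The right side is $D(u)=(2+\kappa)H_B(u)-(1+\kappa)H_b(u)$. Since $H_b(1)=1-(1-p)b^p$ and $H_B(1)=pB^{p-1}$, a large enough $\rho$ ensures $D(1)\le-1$.

If $u\le1$, then $H_B(u)=uH_B(1)$, and $H_b(u)\ge uH_b(1)$ by concavity. So $D(u)\le-u\le(1-u)^p-1$.

If $u\ge1$, then $H_b(u)-H_b(1)=u^p-1\ge H_B(u)-H_B(1)$. So $D(u)\le u^p-2\le(u-1)^p-1$. □

*Proof of Lemma 3.* Choose an integer $M\ge4\rho^2$. Start with all results equal to $0$. In step $l$, for each pack being split, add $M^{L-l}$ to the results of one of its two parts in that race. All results are at most $M^L=\mathrm{poly}(q)$. A pair that is never separated in a race has margin $0$ there. A pair separated in step $l$ has a margin of absolute value between $\frac12M^{L-l}$ and $2M^{L-l}$.

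Put $\theta_0=\infty$. For $1\le l\le L$, put $\theta_l=M^{L-l-1/2}$ and $g_l=H_{\theta_l}-H_{\theta_{l-1}}$. Consider one pair in one race, and let $\xi=x_a-x_b$. If the pair is separated in step $l$, apply Lemma 5 with $b=\theta_l$ and $B=\theta_{l-1}$. Its contribution to $F^0(x)-F^0(0)$ is at least
$$\sum_{l'<l}g_{l'}(\xi)-(1+\kappa)g_l(\xi).$$
If the pair is never separated, its contribution is
$$|\xi|^p=\sum_{l\le L}g_l(\xi)+\big(H_0(\xi)-H_{\theta_L}(\xi)\big)\ge\sum_{l\le L}g_l(\xi)+(1-p)\min(|\xi|,\theta_L)^p .$$

Sum these bounds and collect the terms involving $g_l$. Pairs that share a pack after step $l$ have coefficient $1$, and pairs separated in step $l$ have coefficient $-(1+\kappa)$. By Lemma 1, the total is an integral with nonnegative weights of the quantities $\mathrm{Tied}_l(f)-(1+\kappa)\mathrm{Sep}_l(f)$, where $f(a)=\mathbf 1_J(x_a)$. By Lemma 4, it is nonnegative. The remaining terms give the claimed bound, since $\theta_L=M^{-1/2}$. □

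We now encode Max-Cut inside the packs. Take a simple graph with $m\ge1$ edges, no isolated vertices, and maximum cut size $c^*$. Put $\gamma=2-2^p\in(0,1)$ and $S=4m$. Choose a power of two $q$ and an integer $\lambda\ge2$, both polynomial in $m$, with
$$q\ge2m,\qquad\gamma q^2\ge36S,\qquad Sq^2(\lambda-1)^{p-1}\le\gamma/10. \tag{7}$$

Replace each edge by two opposite arcs. Identify the arcs with distinct elements of $[3q/2]$, and the vertices with distinct elements of $[q]$. For each arc $e=(u,v)$, call the contestants $(e,u,u)$ and $(e,v,v)$ *special*. Give them the perturbations $\tau=(\lambda+1,0,1)$ and $\tau=(\lambda,0,1)$, respectively. There are $S$ special contestants. All others are *ordinary* and have $\tau=(0,0,0)$. Define
$$G(x)=\sum_{j=1}^3\ \sum_{\{a,b\}:\,a_j=b_j}\big|x_a-x_b-(\tau_{ja}-\tau_{jb})\big|^p .$$
For a special contestant $a$ of vertex $v$, let $N_a=3q^2/2-2\deg(v)$. This is the number of ordinary contestants in her pack of race 2, and also in her pack of race 3. Let
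$$K=2m+\sum_{a\text{ special}}\big(N_a+(q^2-2)\tau_{1a}^p\big).$$

**Lemma 6.** *Every $x$ has $G(x)\ge K-\gamma c^*-\gamma/10$. Some $x\in\{0,1\}^V$ has $G(x)\le K-\gamma c^*+\gamma/10$.*

*Proof.* We first show that all ordinary contestants may be rated $0$. Let $G_0(x)$ be the part of $G(x)$ that comes from ordinary pairs. For an ordinary $o$, define $x^o$ to be $0$ on ordinary contestants and $x_a-x_o$ on special ones. Each ordinary contestant appears in at most $3S$ terms with special ones, so
$$G(x^o)\le G(x)-G_0(x)+3S\sum_{a\text{ ordinary}}|x_a-x_o|^p. \tag{8}$$

For ordinary $a,o$ and each of the $q-1$ values $r\ne o_2$, the contestant $(a_1,o_2,r)$ is ordinary. She shares a pack with $a$ in race 1 and with $o$ in race 2. Apply the triangle inequality along all these paths. Each ordered pair within a pack is used at most $3q^2/2$ times. Hence
$$(q-1)\sum_{a,o\text{ ordinary}}|x_a-x_o|^p\le3q^2G_0(x).$$
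There are at least $q^3$ ordinary contestants. So the last term of (8), averaged over $o$, is at most $18S\,G_0(x)/q^2\le G_0(x)$. Some $o$ therefore has $G(x^o)\le G(x)$.

Now let all ordinary ratings be $0$. The terms involving a special contestant $a$ are
$$N_a\big(|x_a|^p+|x_a-1|^p\big)+(q^2-2)|x_a-\tau_{1a}|^p, \tag{9}$$
together with at most $3S$ terms involving other special contestants. By (7), $N_a\ge q^2+3S$. Move $x_a$ to the nearest point of $\{0,1\}$, at distance $\delta$. There are two cases.

- If $x_a\notin[0,1]$, the first part of (9) falls by at least $N_a\delta^p$. Everything else rises by at most $(q^2+3S)\delta^p$.
- If $x_a\in[0,1]$, then $\delta\le\frac12$, and the first part falls by at least $N_a(\delta^p-\delta)\ge\frac\gamma2N_a\delta^p\ge18S\delta^p$. Everything else rises by at most $q^2(\lambda-1)^{p-1}\delta+3S\delta^p\le(1+3S)\delta^p$.

So all special ratings may be taken in $\{0,1\}$. For any such ratings, (7) shows that the terms (9) sum to $K-2m$ up to an error of $\gamma/10$.

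It remains to minimize the terms between special contestants. Two contestants of the same vertex cost $2$ if their ratings differ and $0$ otherwise. An arc $e=(u,v)$ costs $|x_{(e,u,u)}-x_{(e,v,v)}-1|^p$. Suppose that the contestants of some vertex disagree, and that the smaller side has $i$ of them. Switching this side saves at least $2i$ and raises the arc costs by at most $i$. So we may assume that each vertex has a single rating. An uncut edge then costs $2$, and a cut edge costs $2^p$. The minimum is $2m-\gamma c^*$. □

*Proof of Theorem 3.* First let $k=3$. We use the table $t=\Lambda t^0+\tau$, for an integer $\Lambda$ chosen below. Let $F$ be its loss, and let $F^\Lambda$ be the loss of the table $\Lambda t^0$. Each has fewer than $2n^2$ terms, so everywhere
$$|F-F^\Lambda|\le E:=2n^2(\lambda+1)^p .$$

Put $X=(2E/(1-p))^{1/p}\ge1$, and require $\Lambda>X\sqrt M$. A minimizer $x$ of $F$ has $F(x)\le F(0)$, and so $F^\Lambda(x)-F^\Lambda(0)\le2E$. By Lemma 3, scaled by $\Lambda$, we get $|x_a-x_b|\le X$ whenever $a,b$ share a coordinate. Any two contestants share a coordinate with a common third. So $x$ lies in
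$$\mathcal B=\{x:|x_a-x_b|\le2X\text{ for all }a,b\}.$$
This set also contains $\{0,1\}^V$.

The terms of $F$ with $a_j=b_j$ sum to $G$. In every other term, $\Lambda|t^0_{ja}-t^0_{jb}|\ge\Lambda$. If $\Lambda\ge2(2X+\lambda+1)$, the mean value theorem gives, for all $x\in\mathcal B$,
$$|F(x)-F^\Lambda(0)-G(x)|\le2n^2(2X+\lambda+1)(\Lambda/2)^{p-1}.$$
Since $p<1$, a polynomially large $\Lambda$ makes this at most $\gamma/10$. By Lemma 6,
$$\big|\mathrm{OPT}-\big(F^\Lambda(0)+K-\gamma c^*\big)\big|\le\gamma/5. \tag{10}$$

For $k>3$, add races one at a time. Let $F$ be the current loss. Number the contestants $1,\dots,n$, and give contestant $a$ the result $\Lambda'a$ in the new race. Call the loss of this race $A(x)$, and let $\Sigma(x)=\sum_{\{a,b\}}|x_a-x_b|^p$. The triangle inequality gives
$$F(x)\ge3\Sigma(x)-F(0),\qquad A(x)\ge A(0)-\Sigma(x).$$
Comparing with $x=0$ shows that the minimizers of both $F$ and $F+A$ satisfy $\Sigma(x)\le F(0)$. On this set, all rating differences are polynomially bounded, independently of $\Lambda'$. As above, a polynomially large $\Lambda'$ makes $|A(x)-A(0)|\le\gamma/(10k)$ there. So the new race raises the optimum by $A(0)$, up to an error of $\gamma/(10k)$.

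Since $k$ is fixed, all results remain polynomially bounded. By (10), the final optimum is within $3\gamma/10$ of $K'-\gamma c^*$. Here $K'$ is an explicit sum of polynomially many powers, which we can compute within $\gamma/20$ in polynomial time. An estimate of $\mathrm{OPT}$ within $\gamma/10$ therefore determines the integer $c^*$.

Finally, the loss of given ratings can be evaluated to any constant precision in polynomial time, and $\mathrm{OPT}$ is polynomially bounded. So an exact algorithm or an FPTAS would provide such an estimate. □
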